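# How Much of a Galton–Watson Cascade Can Go Missing? Sharp Sampling Thresholds for Depth and Width

Claude

*Autonomous unpublished manuscript*

## Abstract

An information cascade is often seen only through a random sample of its nodes, which breaks it into small fragments. We determine how sparse the sample can be before the depth and width of the cascade are lost. We model the cascade as a supercritical Galton–Watson tree with an unknown, non-constant offspring law, run for a fixed number of generations to a size of order $n$. Each node is retained with an unknown probability $p$, and only the unlabeled graph on the retained nodes is observed.

For influence cascades with finite offspring variance, the depth, width and branching factor can be estimated consistently if and only if $p\gg n^{-1/5}$. For a power-law tail of index $\alpha\in(1,2)$, the threshold is $n^{-1/(1+2\alpha)}$. For network cascades, where each node is linked to its $k\ge2$ closest ancestors, it is $n^{-1/4}$ under a finite third moment, so spurious edges help. Above these thresholds we give explicit estimators that use one sample. At or below them, each such cascade can be confused with one that is deeper by an arbitrarily large constant factor.

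## 1 Introduction

A message that travels through a social network leaves behind a *cascade*, the graph that records who passed it to whom. The depth and width of this graph separate a brief, explosive spread from a long, slow one. Both are hard to measure from a sample. If Carol forwards a story to Dan, who forwards it to Erin, and Dan is missing, the data no longer show that Erin lies two steps below Carol.

Sadikov, Medina, Leskovec and Garcia-Molina [11] posed the problem of correcting for such losses. They fit a balanced tree, in which each node is also linked to its $k$ closest ancestors, and read the properties of the cascade from the fit. They found that imbalanced cascades cause difficulties and suggested Galton–Watson trees as the next model to study. They also left the sampling rate of a network cascade to be obtained by other means.

We solve the problem for that model, with the offspring law unknown. Table 1 lists the results. When $p$ is of larger order than the threshold, an explicit estimator that knows none of the parameters is consistent. When $p$ is at most of that order, for every admissible offspring law there is a second model on which the property is different, and no estimator is consistent for both.

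| Property | Cascade | Number of children $\xi$ (non-constant) | Threshold |
|---|---|---|---|
| Depth, width, branching factor | influence | finite variance | $n^{-1/5}$ |
| Depth, width, branching factor | influence | $P(\xi>x)\asymp x^{-\alpha}$, $1<\alpha<2$ | $n^{-1/(1+2\alpha)}$ |
| Depth, width, branching factor | network | finite third moment | $n^{-1/4}$ |
| Size, sampling rate | influence | finite variance | $n^{-1/2}$ |
| Size, sampling rate | network, $k$ unknown | finite variance | $n^{-1/3}$ |

Table 1: Sampling thresholds for Galton–Watson cascades (Theorems 3–8).

**Why the exponent 1/5?** A cascade whose users forward rarely, left to run for a long time, can have the same out-degree distribution as one whose users forward often and which is stopped early. The difference is that in the second cascade more of the leaves come in whole sibling groups. To detect this correlation we must see two siblings, their parent, and a child of each. These five nodes are retained with probability $p^5$. The main work is to prove that nothing else in the sample can replace them.

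**Related work.** The closest work is [11], whose method is still in use; a recent study of WhatsApp applies it with $p=0.02$ [14]. Chierichetti et al. [5] and Murai et al. [9] study samples in which each observed node reveals its path to the root, so depths are visible. Zong et al. [13] complete cascades using the underlying network and activation times.

For induced subgraph sampling, Zhang et al. [12] estimate degree distributions, and Klusowski and Wu [8] find optimal rates for counting motifs. We borrow the idea of matching subgraph counts in lower bounds from that line of work. Those results concern local quantities. We know of no earlier sampling threshold for the depth or width of a random cascade. Our limiting densities are instances of Aldous's fringe distributions [1].

**Outline.** Section 2 states the problem. Section 3 derives the properties of a sampled cascade, including a Poisson approximation for the entire sample. Section 4 gives the estimators, and Section 5 proves the matching lower bounds.

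## 2 Problem Statement

Let $\xi$ have law $\pi$ on $\{0,1,\dots\}$ and mean $b>1$, the *branching factor*. We assume throughout that $E\xi^\beta<\infty$ for some $\beta\in(1,2]$.

Starting from one root, give each node of generations $0,\dots,h-1$ an independent number of children with law $\pi$. Then direct an edge to each node from each of its $k$ closest ancestors. We call the result $\Gamma(\pi,h,k)$. Following [11], it is an *influence cascade* if $k=1$ and a *network cascade* if $k\ge2$. A constant $\xi$ gives the $k$-tree of [11].

Each node is retained independently with probability $p$. The *sample* is the directed graph induced on the retained nodes, up to isomorphism. It carries no identities or timestamps. Its weakly connected components are *fragments*.

| Symbol | Description |
|---|---|
| $n$ | $b^h$, the order of the cascade size |
| $Z_t$ | Number of nodes in generation $t$; the *width* is $\max_{t\le h}Z_t$ |
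| $N$, $N_<$ | Number of nodes, and number before generation $h$ |
| $M$ | Number of non-leaf nodes (*participation*) |
| $m_1$ | Number of retained nodes |
| $q$, $a$ | $1-p$ and $P(\xi\ge1)$ |
| $w_j$ | $(1-1/b)b^{-j}$, the limiting fraction of nodes in generation $h-j$ |

Table 2: Table of symbols.

A *model* fixes $\pi$ and $k$ and lets $h\to\infty$ along a sequence, with $p=p(h)$ and $np\to\infty$. Constants may depend on $\pi$ and $k$. An estimator $\hat X$ is *consistent* for $X$ if $\hat X/X\to1$ in probability given $Z_h>0$.

Two models are *confusable* if the total variation distance between their samples, each conditioned on a nonempty last generation, stays bounded away from 1. We write $d_{TV}$ for this distance and $\|\cdot\|$ for the $\ell_1$ norm.

**Standard facts.** We use the following results.

* **(F1)** [2] $Z_t/b^t\to W$ almost surely, where $EW=1$, $EW^\beta<\infty$, and $W>0$ almost surely on survival. Given $Z_t$, the variable $b^tW$ is a sum of $Z_t$ independent copies of $W$.
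* **(F2)** [2, 7] If $\xi$ is non-constant, $W$ has a continuous, strictly positive density on $(0,\infty)$. For each $K$ there is $c>0$ such that $P(Z_t=x)\ge cb^{-t}$ for large $t$ and all *admissible* $x\in[b^t/K,Kb^t]$. The admissible integers form the residue class that contains the support of $Z_t$, modulo the lattice span of $\pi$.
* **(F3)** [3] Independent centered variables satisfy $E|\sum X_i|^\beta\le2\sum E|X_i|^\beta$.
* **(F4)** $d_{TV}(\mathrm{Bin}(y,p),\mathrm{Poi}(yp))\le p$ [4], and $d_{TV}(\mathrm{Poi}(x),\mathrm{Poi}(y))\le|\sqrt x-\sqrt y|$. Poisson processes with intensities $\lambda,\lambda'$ can be coupled to agree with probability at least $e^{-\|\lambda-\lambda'\|}$.

By (F1), given $Z_h>0$ we have $\log N=h\log b+O_P(1)$, and in probability

$$\frac{m_1}{pN}\to1,\qquad \frac{N_<}{N}\to\frac1b,\qquad \frac{\text{width}}{N}\to1-\frac1b,\qquad \frac MN\to\frac ab.\tag{1}$$

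**Methodology.** For upper bounds, we find small patterns whose frequencies determine $p$ and $b$, and then use (1). For lower bounds, we construct confusable models. Their samples can be coupled to coincide with probability bounded below. If on that event the ratio of a property in the two models tends to a limit other than 1, no estimator is consistent for both.

## 3 Cascade Model

### 3.1 Pattern Densities

A *pattern* is a weakly connected directed graph $H$, with $|H|$ nodes. A *copy* of $H$ is a node set that induces it.

Every copy, and every fragment, has a *top* node that is an ancestor of all its other nodes. To see this, link each node of a set to its closest ancestor in the set, if that ancestor is within distance $k$. The ends of any induced edge are joined by a chain of links. So the weak components are exactly the trees formed by the links.

Let $\chi_j(H)$ count the copies of $H$ topped by the root of $\Gamma(\pi,j,k)$. The *density* of $H$ is

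$$\rho(H)=\sum_{j\ge0}w_j\,E\chi_j(H).$$

This is the limit of the expected number of copies divided by $EN$. The count $\chi_j$ is nondecreasing in $j$ and constant for $j\ge k(|H|-1)$. In particular, $\rho(H)<\infty$ if $E\xi^{|H|-1}<\infty$.

**Theorem 1** *Suppose $\rho(H)<\infty$ and $np^{|H|}\to\infty$. Given $Z_h>0$, the number of copies of $H$ in the sample, divided by $p^{|H|}N$, tends to $\rho(H)$ in probability.*

**Proof:** First consider the complete cascade. Given $Z_{h-j}$, the numbers of copies topped by the nodes of generation $h-j$ are independent copies of $\chi_j$. Apply the law of large numbers for each $j\le J$. The remaining generations contribute $O(nb^{-J})$ in expectation. Letting $J\to\infty$ shows that the cascade has $(\rho(H)+o_P(1))N$ copies.

Call a copy *light* if every node of the smallest subtree containing it has at most $\Delta$ children. A light copy meets only $O_\Delta(1)$ other light copies. Given the cascade, the number of retained light copies therefore has variance $O_\Delta(p^{|H|}N)$, so it is within $o_P(p^{|H|}N)$ of its mean.

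By dominated convergence, the expected number of other copies is at most $\eta(\Delta)n$, where $\eta(\Delta)\to0$. The expected number of those retained is at most $\eta(\Delta)np^{|H|}$. Now let $\Delta\to\infty$. ■

A *cherry* consists of two non-adjacent nodes and a common in-neighbor. A *diamond* consists of two non-adjacent nodes and two common in-neighbors, which are necessarily adjacent.

**Lemma 1** *Edges, triangles and induced directed paths on three nodes have densities $k$, $\binom k2$ and $k^2-\binom k2$. The cherry is the only other three-node pattern that occurs. If $\tau=E[\xi(\xi-1)]/b$ is finite, then*

$$\rho(\text{cherry})=\frac\tau2\sum_{r=1}^kr^2b^{k-r},\qquad \rho(\text{diamond})=\frac\tau2\sum_{r=1}^k\frac{r(r-1)(2r-1)}6\,b^{k-r}.$$

**Proof:** Each node of depth at least $k$ has $k$ in-neighbors, and they are pairwise adjacent. This gives the first two assertions.

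Consider ordered pairs of nodes at distances $i,j\ge1$ from their closest common ancestor. A fraction $b^{-\max(i,j)}$ of the nodes lie high enough to be that ancestor. Each has $\tau b\cdot b^{i-1}b^{j-1}$ such pairs in expectation. So these pairs have density $\tau b^{\min(i,j)-1}$.

For $i,j\le k$, such a pair has $k+1-\max(i,j)$ common in-neighbors, apart from a negligible number of pairs near the root. Fix $r=k+1-\min(i,j)$ and sum over $(i,j)$. The numbers of common in-neighbors add up to $r+2\binom r2=r^2$. The numbers of pairs of them add up to $\binom r2+2\binom r3=r(r-1)(2r-1)/6$. Finally, divide by two to remove the order. ■

### 3.2 Poisson Approximation

Let $\nu_j$ be the law of the root's fragment in $\Gamma(\pi,j,k)$, given that the root is retained. Thus $\nu_0=\delta$, the point mass on a single node. We regard a sample as a multiset of fragments.

The fragments are dependent, since each affects the sizes of all later generations. The next theorem removes this dependence. Its entropy step follows the information-theoretic approach to conditional limit theorems [6].

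**Theorem 2** *Let $\Pi$ be obtained by drawing $Z_0,\dots,Z_h$ and then a Poisson process of fragments with intensity*

$$\lambda_Z=pq^k\sum_{t=0}^hZ_t\,\nu_{h-t}.$$

*For $p\le1/2$, the total variation distance between the sample and $\Pi$ is*

$$O\big(h^{3/2}p^{1/2}+h\,p^{1/2+1/\beta}\,n^{1/\beta-1/2}\big).\tag{2}$$

**Proof:** Call a node *exposed* if it, or one of its $k-1$ closest ancestors, is retained. A retained child of an exposed node joins an existing fragment. A retained child of an unexposed node is the top of a new one. Reveal generation $t$ in three steps:

1. the numbers of children of the exposed nodes of generation $t-1$, together with $Z_t$;
2. which of those children are retained;
3. the number $R_t$ of new tops.

These data determine the sample.

Define a second process as follows. In step 1, draw $Z_t$ as a sum of $Z_{t-1}$ fresh copies of $\xi$, independently of the children of exposed nodes. Leave step 2 unchanged. In step 3, draw $R_t$ from $\mathrm{Poi}(pq^kZ_t)$. Here every top grows its fragment independently, so the output is $\Pi$.

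Couple the two processes step by step. Their distance is at most the sum of the expected distances between the conditional laws of the steps, with expectations taken in the true process.

*Step 1.* Suppose $s$ of the $z=Z_{t-1}$ nodes are exposed. List them first, and let $X_1,\dots,X_z$ be the numbers of children. By independence, the mutual informations satisfy

$$I(X_i;Z_t\mid X_1,\dots,X_{i-1})=I(X_i;Z_t,X_1,\dots,X_{i-1}).$$

By symmetry they are nondecreasing in $i$. Their sum is the entropy of $Z_t$ given $z$. This is at most $1+\log(1+bz)$, because the geometric law maximizes entropy for a given mean. Hence

$$I(X_1,\dots,X_s;Z_t)\le\frac sz\big(1+\log(1+bz)\big).$$

Given the tree, each node is exposed with probability at most $kp$. Pinsker's and Jensen's inequalities now bound the expected cost of this step by $O(\sqrt{hp})$.

*Step 3.* The generations $t<k$ cost $O(p)$ in total. For $t\ge k$, the true law of $R_t$ is $\mathrm{Bin}(Y_t,p)$, where $Y_t$ counts the nodes of generation $t$ with no retained in-neighbor. By (F4), the cost is at most

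$$p+\sqrt p\,\Big|\sqrt{Y_t}-\sqrt{q^kZ_t}\Big|.$$

Let a node of generation $t-k$ contribute $y$ to $Y_t$ and $z$ to $Z_t$. Given its subtree, $y-q^kz$ has mean zero, absolute value at most $z$, and mean absolute value at most $2kpz$. So $E|y-q^kz|^\beta=O(p)$. These contributions are independent, and (F3) gives

$$E\big[\,|Y_t-q^kZ_t|\ \big|\ Z_{t-k}\big]=O\big((pZ_{t-k})^{1/\beta}\big).$$

When $Z_t\ge Z_{t-k}/2>0$, use $|\sqrt x-\sqrt{x'}|\le|x-x'|/\sqrt{x'}$. The event $Z_t<Z_{t-k}/2$ has conditional probability at most $e^{-cZ_{t-k}}$, and on it both square roots are at most $\sqrt{Z_{t-k}}$. By Jensen's inequality, the expected cost of the step is $O\big(\sqrt p\,(1+p^{1/\beta}n^{1/\beta-1/2})\big)$.

Summing over generations gives (2). ■

### 3.3 The Typical Fragment

Let $\mu=\sum_jw_j\nu_j$, and let $s(H,G)$ be the number of copies of $H$ in $G$. In this subsection $p\le1/2$.

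**Lemma 2** *Let $K\ge2$ and $E\xi^{K-1}<\infty$. Fragments with at least $K$ nodes have $\mu$-mass $O(p^{K-1})$, and for $|H|<K$,*

$$\sum_{|G|<K}\mu(G)s(H,G)=p^{|H|-1}q^{-k}\rho(H)+O(p^{K-1}).$$

*If two such laws, with the same $k$ and $p$, have equal densities for all $|H|<K$, then $\|\mu-\mu'\|=O(p^{K-1})$.*

**Proof:** Each retained copy lies in one fragment. A node of generation $t$ is a top with probability $pq^{\min(t,k)}$. Count retained copies in both ways, take expectations, divide by $EN$ and let $h\to\infty$ with $p$ fixed. For $|H|\le K$ this gives

$$p^{|H|}\rho(H)=pq^k\sum_G\mu(G)s(H,G).$$

If $|G|\ge K>|H|$, each copy of $H$ in $G$ extends to a connected set of $K$ nodes. Thus $s(H,G)\le2^K\sum_{|H'|=K}s(H',G)$. The identity for the patterns $H'$ shows that these $G$ contribute $O(p^{K-1})$. Taking $H$ to be a single node also bounds their mass.

The last assertion follows because the finite matrix $(s(H,G))_{|H|,|G|<K}$, ordered by size, is triangular with unit diagonal. ■

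For influence cascades we need a comparison that allows heavy tails. For $1/b<\theta<1$, the *dilution* $\pi_\theta$ is the law that follows $\pi$ with probability $\theta$ and otherwise gives no children. Its mean is $\theta b$. Let $d\sim\mathrm{Bin}(\xi,p)$ and put

$$\varphi=P(d\ge1),\qquad \varepsilon(p)=E\min\{1,\,p^2d(d-1)\}.$$

Note that $ap\le\varphi\le bp$. Appendix A.1 shows that $\varepsilon(p)\asymp E\min\{1,p^4\xi^2\}$ for all $p\in(0,1]$.

**Lemma 3** *For $k=1$, the typical fragments of $\pi$ and $\pi_\theta$ satisfy $\|\mu-\mu'\|\le16b\,\varepsilon(p)$.*

**Proof:** For a probability law $\nu$ on rooted trees, let $\Phi(\nu)$ be the law of a root with $d$ independent subtrees drawn from $\nu$. Then $\nu_{j+1}=\Phi(\nu_j)$, so

$$\mu=\Big(1-\frac1b\Big)\delta+\frac1b\sum_jw_j\Phi(\nu_j).$$

Define $\Psi(\nu)=(1-1/b)\delta+\Phi(\nu)/b$. Dilution multiplies both $\Phi-\delta$ and $b$ by $\theta$, so it leaves $\Psi$ unchanged. Since $Ed=bp$, we also have $\|\Psi(\nu)-\Psi(\nu')\|\le p\|\nu-\nu'\|$.

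We show that $\mu$ is nearly a fixed point of $\Psi$. If $\nu=\delta+\gamma$, then

$$\nu^{\otimes d}=\delta^{\otimes d}+\sum_{i=1}^d\delta^{\otimes(i-1)}\otimes\gamma\otimes\nu^{\otimes(d-i)}.$$

Replacing the last factor by $\delta^{\otimes(d-i)}$ gives an expression that is affine in $\nu$, with error at most $\binom d2\|\gamma\|^2$. For $\mu$ and for every $\nu_j$ we have $\|\gamma\|\le2bp$. Therefore

$$\Big\|\sum_jw_j\nu_j^{\otimes d}-\mu^{\otimes d}\Big\|\le\min\{2,\,4b^2p^2d(d-1)\}.$$

It follows that $\|\mu-\Psi(\mu)\|\le4b\varepsilon(p)$. The same bound holds for $\mu'$, as the two factors of $\theta$ cancel. Hence $\|\mu-\mu'\|\le8b\varepsilon(p)+p\|\mu-\mu'\|$. ■

## 4 Model Estimation

An estimator may be defined arbitrarily when its formula is undefined.

**Obtaining $k$, $p$ and the size.** Let $m_2$ and $m_3$ count the edges and triangles of the sample. Let $\hat k$ be the integer nearest to $(1-2m_1m_3/m_2^2)^{-1}$, and put

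$$\hat p=\frac{m_2}{\hat km_1},\qquad \hat N=\frac{m_1}{\hat p}.$$

**Theorem 3** *The estimators $\hat k$, $\hat p$ and $\hat N$ are consistent if $k=1$ and $np^2\to\infty$, or if $k\ge2$ and $np^3\to\infty$.*

**Proof:** By Theorem 1 and Lemma 1, $m_2/(p^2N)\to k$. If $k=1$, there are no triangles and $\hat k=1$. Otherwise $m_3/(p^3N)\to\binom k2$, so $2m_1m_3/m_2^2\to1-1/k$. Now use (1). ■

By (1), a consistent $\hat b$ then gives consistent estimators of depth and width:

$$\hat h=\frac{\log\hat N}{\log\hat b},\qquad \widehat{\text{width}}=\Big(1-\frac1{\hat b}\Big)\hat N.\tag{3}$$

**Influence cascades.** For a retained node $v$, let $d(v)$ be its out-degree in the sample. Call $v$ a *spreader* if $d(v)\ge1$. Let $f(v)$ count the children of $v$ that are spreaders, and let $m_s$ count all spreaders. Put

$$U=\sum_vf(v)(f(v)-1),\qquad V=\sum_vf(v)(d(v)-1),\qquad \hat b=\frac{U/V}{m_s/m_1}.$$

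This compares how often the sibling of a spreader spreads with how often an arbitrary node does. It has the form of the sibling risk ratio in genetics [10]. It works because a spreader's sibling is certain to lie above the last generation, while an arbitrary node does so with probability about $1/b$.

The amount of information in the sample is measured by

$$\Lambda=np\,E\min\{1,\,p^4\xi^2\}.$$

With finite variance, $\Lambda\asymp np^5$. If $P(\xi>x)\asymp x^{-\alpha}$ with $1<\alpha<2$, integrating the tail gives $\Lambda\asymp np^{1+2\alpha}$.

**Theorem 4** *If $k=1$ and $\Lambda\to\infty$, then $\hat b$ and the estimators (3) are consistent. If also $E\xi^3<\infty$, then given $Z_h>0$,*

$$\hat b-b=O_P\big((np^5)^{-1/2}\big),\qquad \hat h-h=O_P\big(1+h(np^5)^{-1/2}\big).$$

**Proof:** Since $\Lambda\le bnp^3$, Theorem 3 applies.

Given the generations revealed so far, each retained node of the current generation $t<h$ is independently a spreader with probability $\varphi$. So $m_s$ differs from $\varphi$ times the number of retained nodes above generation $h$ by a martingale of variance $O(np^2)$. By (1), $m_s/m_1=(1+o_P(1))\varphi/b$. It remains to show that $U/(\varphi V)\to1$.

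Only generations $t\le h-2$ contribute to $U$ and $V$. Write $U_t,V_t$ for their contributions, and let

$$x_t=\varphi^2\sum_{v}d(v)(d(v)-1),$$

where the sum is over retained nodes of generation $t$. Condition on the cascade and the sample through generation $t+1$. The $f(v)$ are then independent with laws $\mathrm{Bin}(d(v),\varphi)$. Both $U_t$ and $\varphi V_t$ have mean $x_t$ and variance at most

$$2x_t+4\varphi^3\sum_vd(v)(d(v)-1)(d(v)-2)\ \le\ 2x_t+4x_t^{3/2}.\tag{4}$$

Put $X_t=x_0+\dots+x_t$ and $X=X_{h-2}$, and fix $L\ge1$. The martingale with increments $(U_t-x_t)/(L+X_t)$ has total conditional variance at most

$$\sum_t\frac{6x_t}{(L+X_t)^{3/2}}\le\frac{12}{\sqrt L}.$$

By summation by parts, $|U-X|$ is at most $2(L+X)$ times the largest absolute value of this martingale. Doob's inequality gives $|U-X|/(L+X)=O_P(L^{-1/4})$, uniformly in $h$ and $L$. The same holds for $\varphi V$.

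Given $Z_{h-2}$, the variable $x_{h-2}$ is a sum of $Z_{h-2}$ independent terms. Truncated at 1, each has mean of order $p\varepsilon(p)$ and variance at most its mean. Chebyshev's inequality shows that $X\ge cZ_{h-2}p\varepsilon(p)$ with probability tending to one on survival. Thus $X\to\infty$ in probability. Letting $L\to\infty$ gives $U/X\to1$ and $\varphi V/X\to1$.

With a finite third moment, the left side of (4), summed over $t$, has expectation $O(np^5)$. So $U$ and $\varphi V$ have relative error $O_P((np^5)^{-1/2})$. The relative errors in $m_s$ and $m_1$ are $O_P((np^2)^{-1/2})$. Finally, $N-1-bN_<$ is a martingale of variance $O(n)$. These bounds give the rate for $\hat b$, and the rate for $\hat h$ follows from $\log\hat N=h\log b+O_P(1)$. ■

**Network cascades.** Let $m_\wedge$ and $m_\diamond$ count the cherries and diamonds of the sample. Define

$$g_k(b)=\frac{\sum_{r=1}^kr(r-1)(2r-1)\,b^{-r}}{6\sum_{r=1}^kr^2\,b^{-r}},$$

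and let $\hat b$ solve $g_{\hat k}(\hat b)=m_\diamond/(\hat p\,m_\wedge)$. For $\hat k=2$ this is simply $\hat b=\hat p\,m_\wedge/m_\diamond-4$.

**Theorem 5** *If $k\ge2$, $E\xi^2<\infty$ and $np^4\to\infty$, then $\hat b$ and the estimators (3) are consistent.*

**Proof:** We have $\tau>0$ because $b>1$. Theorems 1 and 3 and Lemma 1 give $m_\diamond/(\hat p\,m_\wedge)\to g_k(b)$.

The value $g_k(b)$ is the mean of the strictly increasing function $(r-1)(2r-1)/(6r)$ under weights proportional to $r^2b^{-r}$. Its derivative in $\log b$ is minus the covariance of this function with $r$. So the derivative is negative for $k\ge2$, and $g_k$ has a continuous inverse. ■

## 5 Limits of Estimation

All the lower bounds use the following observation. Suppose that (2) tends to zero for two models, and that their processes $\Pi,\Pi'$ can be coupled to be equal and nonempty with probability bounded below. Then the models are confusable. Indeed, an extinct tree is finite and $p\to0$, so the probability of a nonempty sample with $Z_h=0$ tends to zero.

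For a second law of mean $b'$, we take $h'=\lfloor h\log b/\log b'\rfloor$ unless stated otherwise. Then $n'\asymp n$.

### 5.1 Influence Cascades

**Theorem 6** *Let $k=1$ and let $\xi$ be non-constant. Suppose that $E\xi^\beta<\infty$ for some $\beta>4/3$, or that $P(\xi>x)\asymp x^{-\alpha}$ for some $\alpha\in(1,2)$. If $\Lambda=O(1)$, then $\pi$ is confusable with each dilution $\pi_\theta$ at the same sampling rate. No estimator of depth, width or branching factor is consistent for both, even if it knows $p$.*

**Proof:** We first check that (2) tends to zero. Since $\Lambda\ge anp^5$, we have $p=O(n^{-1/5})$. Under the first hypothesis, take $\beta\le2$. The exponent of $n$ in the second term of (2) is then at most $4/(5\beta)-3/5<0$.

Under the second hypothesis, $p=O(n^{-1/(1+2\alpha)})$. As $\beta$ increases to $\alpha$, the bound on the exponent tends to $(1-\alpha)/(1+2\alpha)<0$, so a suitable $\beta<\alpha$ exists. In both cases we also have $hp^{3/2}n^{1/\beta-1/2}\to0$, since $\beta>1$.

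With heavy tails, the fluctuations of the $Z_t$ can be visible in the sample. We show that they matter only through $N$ and $M$. Specifically, on the event $M\ge n$, replacing $\lambda_Z$ by

$$\lambda^*=pq\Big[N\delta+\frac ba\,M(\mu-\delta)\Big]\tag{5}$$

changes the conditional law of $\Pi$ by $o_P(1)$.

Let $\kappa$ give mass $P(d=i)(1-\varphi)^i$ to the star with $i$ leaves, for $i\ge0$. For each $j\ge1$, the measure $\nu_j-\kappa$ is nonnegative and has mass at most $\varphi Ed\le b^2p^2$. Write

$$\lambda_Z=pq\Big[Z_h\delta+N_<\kappa+\sum_{t<h}Z_t(\nu_{h-t}-\kappa)\Big],$$

and regard the terms as independent Poisson processes.

In the last sum, replace $Z_t$ by $Z_t^*=N_<w_{h-1-t}$. By (F1) and (F3), $E|Z_t-b^tW|=O(b^{t/\beta})$. Summing gives $E|N_<-nW/(b-1)|=O(n^{1/\beta})$, and hence $E|Z_t-Z_t^*|=O(b^{t/\beta})$. On $M\ge n$ we have $Z_t^*\ge(b-1)b^t$. By (F4), the expected cost of the replacements on this event is

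$$O\big(hp^{3/2}n^{1/\beta-1/2}\big)=o(1).$$

Next add the terms $N_<w_{j-1}(\nu_j-\kappa)$ for $j>h$, at expected cost $O(p^3)$. Since $w_{j-1}=bw_j$, the intensity is now

$$pq\big[N\delta+bN_<(\mu-\delta)\big].$$

Consider any intensity $pq[x\delta+y(\mu-\delta)]$ with $x,y\ge n$ and $y=O(x)$. Changing $x$ and $y$ by $O(\sqrt n)$ costs $O(\sqrt p)$. This follows by applying (F4) separately to the isolated nodes and to the other fragments, whose $\mu$-mass is at most $p$. Since $M-aN_<$ is a martingale of variance $O(n)$, we obtain (5).

The ratio $b/a$ is unchanged by dilution. By Lemma 5 in Appendix A.2, the two trees can be coupled so that, with probability bounded below,

$$M,M'\ge n,\qquad N,N'=O(n),\qquad |M-M'|+|N-N'|=O(\sqrt n).$$

On this event we may replace $(N',M')$ by $(N,M)$ at cost $O(\sqrt p)$. By Lemma 3, the two intensities then differ in norm by $O(np\,\varepsilon(p))=O(\Lambda)=O(1)$. By (F4), the processes agree with probability bounded below. They are nonempty with probability tending to one, because $np\to\infty$. So the models are confusable.

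When the samples agree, (1) shows that the ratio of the widths tends to $(1-1/b)/(1-1/(\theta b))\ne1$. Also $b'/b=\theta$ and $h'/h\to\log b/\log(\theta b)\ne1$. ■

Taking $\theta$ close to $1/b$ makes the ratio of depths as large as we wish. If $\Lambda$ does not tend to infinity, the theorem applies along a subsequence. For the laws it covers, the condition of Theorem 4 is therefore necessary.

### 5.2 Network Cascades

With finite variance, the generation sizes matter only through $W$.

**Lemma 4** *Let two models have non-constant offspring laws of finite variance. Suppose that $h^3p\to0$, $h'^3p'\to0$, $n'p'\asymp np$ and $np\|\mu-\mu'\|=O(1)$. Then they are confusable.*

**Proof:** The bound (2), with $\beta=2$, tends to zero for both. By (F1), $E|\sqrt{Z_t}-\sqrt{b^tW}|=O(1)$. Thus replacing every $Z_t$ in $\lambda_Z$ by $b^tW$ costs $O(h\sqrt p)$. Adding the terms with $\nu_j$, $j>h$, costs $O(p)$. The intensity becomes $AW\mu$, where $A=npq^kb/(b-1)$.

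Since $A'\asymp A$, (F2) lets us couple $W$ and $W'$ so that $AW=A'W'\in[A,2A]$ with probability bounded below. On this event the intensities differ by $O(1)$ and their mass tends to infinity. Apply (F4). ■

**Theorem 7** *Let $k\ge2$, let $\xi$ be non-constant with $E\xi^3<\infty$, and let $np^4=O(1)$. For every $b'\in(1,b)$ there is a non-constant law $\pi'$, with mean $b'$ and finite third moment, that is confusable with $\pi$ at the same $k$ and $p$. No estimator of depth, width or branching factor is consistent for both.*

**Proof:** The dilution with mean $b'$ has the same $\tau$ as $\pi$. By Lemma 1, its cherry density is smaller than that of $\pi$. The law on $\{0,D\}$ with mean $b'$ has $\tau=D-1$, so its cherry density is larger when $D$ is large. Some mixture $\pi'$ of these two laws has the same cherry density as $\pi$.

By Lemma 1, all patterns with at most three nodes now have equal densities. Lemma 2 gives $np\|\mu-\mu'\|=O(np^4)=O(1)$, and Lemma 4 applies. The last assertion follows from (1), as in Theorem 6. ■

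### 5.3 Size and Participation

**Theorem 8** *(a) Let $\xi$ be non-constant with finite variance. Suppose that $k=1$ and $np^2=O(1)$, or that $k\ge2$ and $np^3=O(1)$. Then there is a second model, with a different $k$ in the network case, such that no estimator of $N$ or $p$ is consistent for both.*

*(b) For every $k$ and $\gamma>0$, there are two bounded offspring laws such that no estimator of participation is consistent for both when $p\le n^{-\gamma}$.*

**Proof:** (a) For $k=1$, compare $(h,p)$ with $(h+1,p/b)$. Lemma 2 with $K=2$ gives $\|\mu-\mu'\|=O(p)$.

For $k\ge2$, compare $(k,p)$ with $(2k,p/2)$ at the same depth. By Lemma 2 with $K=3$, both typical fragments are a single edge with probability $kp+O(p^2)$, and larger with probability $O(p^2)$. So $\|\mu-\mu'\|=O(p^2)$.

In both cases Lemma 4 applies. When the samples agree, $N/N'\to p'/p\ne1$.

(b) Take an integer $K\ge\max\{3,1/\gamma\}$. Let $\pi$ be uniform on $\{0,\dots,K\}$, and let $\pi'_i=\pi_i+\eta(-1)^i\binom Ki$ for a small $\eta>0$. These laws share their first $K-1$ moments but have different values of $a$.

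Summing over the possible subtrees spanned by a copy expresses $E\chi_j(H)$ as a polynomial in the moments $E\binom\xi i$ with $i<|H|$. So all patterns with fewer than $K$ nodes have equal densities. Since $np^K\le1$, Lemmas 2 and 4 and (1) finish the proof. ■

## 6 Discussion and Conclusion

For Galton–Watson cascades satisfying the assumptions in Table 1, we have:

* given explicit estimators of the sampling rate, size, branching factor, depth and width from one sample;
* proved that no estimator works at a sampling rate of smaller order than they require;
* shown that spurious edges lower the threshold for depth and width, and that heavy tails lower it for influence cascades.

The results also show why new statistics are needed. For $k=1$, the limiting expected numbers of nodes, edges, components, non-leaves and isolated nodes in the sample, per cascade node, are $p$, $p^2$, $pq$, $p\varphi/b$ and $pq(1-\varphi/b)$. These quantities underlie all six statistics of [11], and dilution changes none of them, at any $p$. Once users may decline to forward, these limits no longer determine the branching factor.

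Our statements are asymptotic, and we have not tested the estimators on data. For network cascades, we have not determined the threshold when the third moment is infinite. The model also assumes that all users share one offspring law and that the cascade stops at a common generation. Hidden user types, random delays and observed timestamps could each change the thresholds, and are natural next steps.

## A Appendix

### A.1 The Order of $\varepsilon(p)$

Jensen's inequality gives $\varepsilon(p)\le E\min\{1,p^4\xi^2\}$. For the reverse bound, condition on $\xi=i\ge2$.

If $pi\le4$, put $x=E[d(d-1)]=i(i-1)p^2$. Then $E[(d(d-1))^2]\le x^2+4xpi+2x\le34x$. By Cauchy–Schwarz, $P(d\ge2)\ge x/34\ge(pi)^2/68$.

If $pi>4$, then $d\ge\lfloor pi\rfloor$ with probability at least $1/2$, and in that case $d(d-1)\ge3(pi)^2/8$.

In both cases the conditional expectation of $\min\{1,p^2d(d-1)\}$ is at least $\min\{1,p^4i^2\}/68$. The value $\xi=1$ contributes at most $p^4$ to $E\min\{1,p^4\xi^2\}$. This changes only the constant, since $P(\xi\ge2)>0$.

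### A.2 Coupling a Cascade with Its Dilution

**Lemma 5** *Let $\xi$ be non-constant, let $\pi'$ be a dilution of $\pi$, and let $n'\asymp n$. There are $c,C>0$ such that, for large $h$, the two trees can be coupled so that with probability at least $c$,*

$$M,M'\ge n,\qquad N,N'\le Cn,\qquad |M-M'|+|N-N'|\le C\sqrt n.$$

**Proof:** Conditioned on being positive, the two offspring laws coincide. Let $\zeta_1,\zeta_2,\dots$ be independent with this common law, and put $S(y)=\sum_{i\le y}\zeta_i$. We build the lower halves of both trees from this one sequence.

Let $t=\lfloor h/2\rfloor$. Generate an infinite list of trees of depth at most $h-t$, one node at a time. A node above the last level is a non-leaf with probability $a$, and then takes the next unused $\zeta_i$ as its number of children. These are independent Galton–Watson trees. Let $B(x)$ be the number of terms used by the first $x$ trees.

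Draw generations $0,\dots,t$ independently of the list, and attach the first $Z_t$ trees. This produces a tree with the correct law. If $Q=Z_0+\dots+Z_t$, then

$$0\le M-B(Z_t)\le Q,\qquad N=S(B(Z_t))+Q.$$

Construct $B'$ in the same way, with $t'=\lfloor h'/2\rfloor$, probability $\theta a$, and the same sequence $\zeta$.

The increments of $B$ are independent with mean of order $\sqrt n$. Divided by $\sqrt n$, they are bounded in $L^\beta$, by (F1). By (F3), there is a constant $K$ such that, with probability tending to one,

$$B(\lceil\sqrt n/K\rceil)<n/2\qquad\text{and}\qquad B(\lfloor K\sqrt n\rfloor)>3n.$$

Divide $[n,2n)$ into $J=\lfloor\sqrt n/L\rfloor$ equal cells, where $L$ is a large constant. Consider the points $B(x)$ for $x$ admissible in the sense of (F2). A cell with no such point lies in a gap longer than $L\sqrt n$. By the $L^\beta$ bound, the expected total length of these gaps, for $x\le K\sqrt n$, is $O(nL^{1-\beta})$. So for large $L$, with probability at least $0.9$, at least $0.8J$ cells contain a point. The same holds for $B'$.

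With probability tending to one, $S(2n)\le3nE\zeta_1$. In that case $S$ increases by at most $30nE\zeta_1/J=O(\sqrt n)$ on at least $0.9J$ cells.

Thus, with probability at least $1/2$, at least $J/2$ cells contain points of both kinds and have an $O(\sqrt n)$ increase of $S$. Condition on both lists. Choose an admissible pair $(x,x')$ for each such cell, with $B(x)$ and $B'(x')$ in the cell.

The chosen $x$ are distinct, as are the chosen $x'$, and all are of order $\sqrt n$. By (F2), each of $P(Z_t=x)$ and $P(Z'_{t'}=x')$ is at least $c_1/\sqrt n$. We can therefore couple the upper halves, keeping the law of each, so that $(Z_t,Z'_{t'})$ is one of the chosen pairs with probability at least $c_1J/(2\sqrt n)$. This is bounded below. Each upper half is still independent of its list, so both trees have the correct laws.

Finally, $EQ$ and $EQ'$ are $O(\sqrt n)$. By Markov's inequality, requiring $Q,Q'\le C_1\sqrt n$ loses arbitrarily little probability when $C_1$ is large. The stated bounds follow. ■
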